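# The Price of Efficiency in Online Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online sparse regression, a learner sees $k\ge2$ of $d$ features per round and competes with the best $k$-sparse linear predictor. Examples and predictors have Euclidean norm at most 1. We determine how far the known hardness of this problem can be strengthened, ignoring additive terms of the form $\mathrm{poly}(d)T^{1-\gamma}$ with $\gamma>0$. For proper learners there is a sharp threshold as $k\to\infty$. Regret $(1+o(1))T/(4k)$ is attainable in polynomial time, and no constant below $1/4$ is attainable unless NP ⊆ BPP. Our learner also has regret at most $2T/\ln T$ for every $k\ge2$. Under the randomized Satisfiability Hypothesis, no efficient learner, proper or not, can raise the exponent of this logarithm.

## 1 Introduction

We return to a problem posed by Kale at COLT 2014 ([1]). Can an efficient learner that reads only $k$ features per round compete, in squared loss, with the best $k$-sparse linear predictor? The note [2], which is our starting point, and Foster, Kale and Karloff ([3]) show that regret $\mathrm{poly}(d)T^{1-\gamma}$ is impossible unless NP ⊆ BPP.

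The note leaves two gaps. First, its reduction forces an excess loss of only $1/(12dk^2)$ per round. For learners that predict with $k$-sparse vectors of norm at most 1, which is the class in its Theorem 4.1, we raise this to $(1-o(1))/(4k)$. We also show that the constant $1/4$ is optimal. For arbitrary learners we determine the threshold up to a constant factor.

Second, the goal stated in [2] is regret $\mathrm{poly}(d,k)\cdot o(T)$, while its theorem excludes only power savings in $T$. The goal can be met vacuously, by predicting 0 until time $d^k$ and then using brute force. This gives a leading term of order $(k\log d)\,T/\log T$, which says nothing before time $d^{\Omega(k)}$. We remove the factor $k\log d$, and under the randomized Satisfiability Hypothesis we show that the exponent of the logarithm is optimal. The same exponent is optimal for the costly features of Zolghadr et al. ([4]).

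Earlier learners either take time exponential in $k$ ([3], [4], [5]) or assume regularity of the data, such as restricted isometry or compatibility ([6], [7]). Ours needs only the norm bounds.

Our main reduction is closest to the hardness proofs for vector balancing in [8] and [9], which do not give sharp constants. The proof in [9] also uses a penalty that keeps a block of signs constant. Encoding Label Cover by linear constraints is an idea from [10] and [11].

Our learner applies pipage rounding ([12]) to the $k$-support relaxation ([13]). Yi and Li ([14]) recently combined these two tools to obtain multiplicative guarantees for low-rank offline ridge regression. The passage from offline to online follows Kakade, Kalai and Ligett ([15]) and Garber ([16]).

## 2 Model and Theorems

Let $2\le k\le d$ and $W=\{w\in\mathbb R^d:\|w\|_0\le k,\ \|w\|_2\le1\}$. In round $t=1,\dots,T$, an adversary who knows the past rounds fixes $x_t$ and $y_t$ with $\|x_t\|_2\le1$ and $|y_t|\le1$. The learner then:

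- chooses at most $k$ coordinates and sees their values in $x_t$;
- predicts $\hat y_t\in[-1,1]$;
- sees $y_t$ and loses $(\hat y_t-y_t)^2$.

The regret is
$$\mathbb E\Big[\sum_t(\hat y_t-y_t)^2-\min_{w\in W}\sum_t(w\cdot x_t-y_t)^2\Big].$$

The learner knows $T$, and it is *efficient* if it runs in time $\mathrm{poly}(d,T)$. It is *proper* if in each round it chooses $w_t\in W$ before seeing any feature and predicts $w_t\cdot x_t$. A *lower-order term* is $\mathrm{poly}(d)T^{1-\gamma}$, for any fixed polynomial and any fixed $\gamma>0$.

As is customary, we describe our learners in real arithmetic and count eigendecompositions as polynomial time. Our reductions use only rational numbers.

**Theorem 2.1** *Assume NP ⊄ BPP.*

*(a) For every $\kappa<1/4$, no efficient proper learner has regret at most $\kappa T/k$ plus a lower-order term.*

*(b) There is an absolute constant $\kappa_0>0$ such that no efficient learner has regret at most $\kappa_0T/k$ plus a lower-order term.*

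*Both parts hold for i.i.d. examples. They hold even if the bound is required only when $k$ is sufficiently large and $k\le d^{\beta}$, for any fixed $\beta\in(0,1]$.*

The next theorem uses the randomized form of the Satisfiability Hypothesis of Stearns and Hunt ([17]), which we call SH. It says that for every $\beta<1$, no bounded-error algorithm decides 3SAT with $n$ clauses in time $2^{O(n^\beta)}$. We do not assume the stronger Exponential Time Hypothesis, which was recently refuted (see [18]).

**Theorem 2.2** *Assume SH, and let $a\ge0$ and $b>a+1$. No efficient learner has regret $O(d^aT/(\log T)^b)$ plus a lower-order term. This holds even for i.i.d. examples that some $w\in W$ labels perfectly.*

**Theorem 2.3** *There is an efficient proper learner with regret at most*
$$T\cdot\min\Big\{\frac{1+O(1/\sqrt{\log k})}{4k},\ \frac{2e}{k\,T^{1/k}}\Big\}+O\big((dT)^{2/3}\big).$$
*In particular, its regret is at most $2T/\ln T+O((dT)^{2/3})$.*

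The first term of the minimum matches Theorem 2.1(a). Since $e^{-s}=O_a(s^{-a-1})$, the second term is $O_a(k^a/(\log T)^{a+1})$. So under SH, regret $O(d^aT/(\log T)^b)$ plus a lower-order term is efficiently attainable **if and only if $b\le a+1$**.

We do not determine the best constant in Theorem 2.1(b). Theorem 2.2 also leaves room for an improvement by a factor $(\log T)^{o(1)}$.

All our reductions end with the same test. Suppose that a learner's expected average loss is at most a known value $\ell$ on yes-instances and at least $\ell+g$ on no-instances. Losses are bounded, so by Chebyshev's inequality $O(1/g^2)$ independent runs distinguish the cases with probability $2/3$. This test does not need the regret to be nonnegative.

## 3 Proof of the Sharp Threshold

We prove Theorem 2.1(a) by a reduction from Label Cover. An instance consists of a bipartite graph on $U\cup V$ in which all vertices of $U$ have the same degree, label sets $\Lambda_U$ and $\Lambda_V$, and a map $\pi_e:\Lambda_V\to\Lambda_U$ for every edge $e$. A labeling $\sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(v))=\sigma(u)$.

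For every $\zeta>0$ there are label sets of constant size for which it is NP-hard to distinguish the following cases ([19], [20]):

- **Yes:** some labeling satisfies all edges.
- **No:** every labeling satisfies at most a $\zeta$ fraction of the edges.

The idea is as follows. We take $d=2k$ and force the learner's nonzero weights to be close to $1/\sqrt k$, so that a predictor is essentially a sign vector. Features come in large blocks. A rare kind of example then suffices to enforce linear constraints on the block averages. On a no-instance, these constraints force most relevant blocks to be split almost evenly, and the common kind of example charges for this.

### 3.1 Algorithm

Fix a rational $\eta\in(0,1/6)$ with $\kappa\le(1-6\eta)/4$, and let $\zeta=\eta/7$.

A *block* is a pair $(z,h)$, where $z$ is a vertex and $h$ is a function from the labels of $z$ to $\{\pm1\}$. Let $N_0$ be the number of blocks. Replace the instance by $R=2N_0\lceil2/\eta\rceil^2$ disjoint copies, which preserves both cases. Now $R\ge4/\eta^2$, and the number of blocks $N=RN_0$ is twice a perfect square.

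For $F\in\mathbb R^N$ put $g_z(i)=\mathbb E_h[F(z,h)h(i)]$, with $h$ uniform. Let $\mathcal F$ consist of the following linear forms in $F$:
$$F(z,h)-\sum_i g_z(i)h(i)\qquad\text{for each block }(z,h),\tag{1}$$
$$g_u(j)-\sum_{i\in\pi_e^{-1}(j)}g_v(i)\qquad\text{for each edge }e=(u,v)\text{ and }j\in\Lambda_U.\tag{2}$$
Each coefficient vector has $\ell_1$ norm, and hence Euclidean norm, at most $C=1+\max(|\Lambda_U|,|\Lambda_V|)$.

Let $L$ be the smallest even perfect square that is at least $|\mathcal F|C^2/(\eta\zeta^2)$. Give each block $L$ features. Set $d=NL$ and $k=d/2$, so that $k$ is a perfect square. Let $\mu=\mathbf 1/(2\sqrt k)\in\mathbb R^d$, which has norm $1/\sqrt2$.

Examples are drawn independently, and are of three kinds.

- With probability $1-2\eta$, choose a uniform block $(u,h)$ with $u\in U$. A uniformly random half of its features get the value $L^{-1/2}$, and the other half get $-L^{-1/2}$. All other features are 0. The label is $\mu\cdot x$.
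- With probability $\eta$, choose a uniform form $\lambda\in\mathcal F$. Every feature of every block $B$ gets the value $\lambda_B/(C\sqrt L)$, where $\lambda_B$ is the coefficient of $F(B)$. The label is $\mu\cdot x$.
- With probability $\eta$, let $x=\mu$ and $y=1$.

In all cases $\|x\|_2\le1$ and $|y|\le1$. We run the learner on these examples and apply the test of Section 2.

### 3.2 Analysis

Let $Q=\mathbb E[xx^\top\cdot\mathbb 1\{\text{first or second kind}\}]$. The expected loss of a vector $w$ is
$$\mathcal L(w)=(w-\mu)^\top Q(w-\mu)+\eta(1-\mu\cdot w)^2.\tag{3}$$
An example of the first two kinds is supported within one copy of the instance. So $Q$ is a direct sum of $R$ identical positive semidefinite matrices, and its trace is at most 1. Hence $\|Q\|_{\rm op}\le1/R$.

Let $s\in\{\pm1\}^d$, and let $F\in[-1,1]^N$ be its vector of block averages. Two distinct entries of a uniform balanced sign vector of length $L$ have correlation $-1/(L-1)$. Therefore
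$$s^\top Qs=(1-2\eta)\frac{L}{L-1}\,\mathbb E_{u\in U,h}\big[1-F(u,h)^2\big]+\frac{\eta L}{|\mathcal F|C^2}\sum_{\lambda\in\mathcal F}\lambda(F)^2.\tag{4}$$

**Yes-instances.** Let $\sigma$ satisfy all edges, and let $s$ equal $h(\sigma(z))$ throughout block $(z,h)$. Then $F$ has entries $\pm1$, each $g_z$ is the indicator of $\sigma(z)$, and all forms vanish. By (4), $s^\top Qs=0$.

Exactly half the entries of $s$ are positive. So $w^*=\mu+s/(2\sqrt k)$ has $k$ entries equal to $1/\sqrt k$ and is 0 elsewhere. Thus $w^*\in W$, $\mu\cdot w^*=1/2$, and
$$\mathcal L(w^*)=\eta/4.$$

**No-instances.** We first show that
$$s^\top Qs\ge1-3\eta\qquad\text{for every }s\in\{\pm1\}^d.\tag{5}$$
If some form has $|\lambda(F)|>\zeta$, then the second term of (4) is at least 1. So assume that all forms are at most $\zeta$ in absolute value.

Taking $h$ in (1) to be the sign pattern of $g_z$ gives $\|g_z\|_1\le1+\zeta\le2$. We can therefore label the vertices independently so that $z$ gets label $i$ with probability at least $|g_z(i)|/2$. By (2), an edge $e=(u,v)$ is satisfied with probability at least
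$$\frac14\sum_j|g_u(j)|\sum_{i\in\pi_e^{-1}(j)}|g_v(i)|\ \ge\ \frac14\sum_j|g_u(j)|\big(|g_u(j)|-\zeta\big)\ \ge\ \frac{\|g_u\|_2^2-2\zeta}{4}.$$
The average of these probabilities over the edges is at most $\zeta$. Since the degrees in $U$ are equal, $\mathbb E_u\|g_u\|_2^2\le6\zeta$.

As a function of $h$, the expression (1) is orthogonal to each of the orthonormal functions $h\mapsto h(i)$. Hence
$$\mathbb E_{u,h}F(u,h)^2\le6\zeta+\zeta^2\le\eta.$$
The first term of (4) is then at least $(1-2\eta)(1-\eta)$, which proves (5).

Now take any $w\in W$, and a set $S$ of exactly $k$ coordinates that contains its support. Let $s$ be $+1$ on $S$ and $-1$ elsewhere. Put
$$w^0=\mathbf 1_S/\sqrt k=\mu+s/(2\sqrt k),\qquad \Delta=w-w^0.$$
We have $\mu\cdot w=\frac12w^0\cdot w$ and $\|\Delta\|_2^2\le2-2\,w^0\cdot w$. So $1-\mu\cdot w\ge\frac12+\frac14\|\Delta\|_2^2$, and
$$\eta(1-\mu\cdot w)^2\ge\frac\eta4+\frac\eta4\|\Delta\|_2^2.$$
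Next we use the inequality $\|p+q\|^2\ge(1-\eta)\|p\|^2-\|q\|^2/\eta$ in the seminorm defined by $Q$. With (5) and $\|Q\|_{\rm op}\le1/R$, it gives
$$(w-\mu)^\top Q(w-\mu)\ge\frac{(1-\eta)(1-3\eta)}{4k}-\frac{\|\Delta\|_2^2}{\eta R}.$$
Since $1/(\eta R)\le\eta/4$, adding the two bounds yields
$$\mathcal L(w)\ge\frac\eta4+\frac{1-4\eta}{4k}\qquad\text{for every }w\in W.\tag{6}$$

**The test.** Suppose that an efficient proper learner has the regret in Theorem 2.1(a). Choose a polynomial $T$ for which the lower-order term is at most $\eta T/(4k)$. On a yes-instance, the expected average loss is at most $\eta/4+(1-5\eta)/(4k)$. On a no-instance, $w_t$ is independent of the current example, so (6) bounds the expected loss of every round from below. The gap is $\eta/(4k)$, so NP ⊆ BPP.

The value of $k$ grows with the instance. To have $k\le d^\beta$, append polynomially many zero features as in [2], and choose $T$ afterwards. Restricting a vector of $W$ to the original features preserves its predictions and increases neither its norm nor its support. So the analysis still applies. ∎

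## 4 Showing Impossibility for Arbitrary Learners

We use the random-sign construction of [2] and [3]. We apply it to a cover instance with a constant gap, in which each element lies in boundedly many sets. The features can then have constant magnitude.

We need the following consequence of Dinur's PCP theorem ([21]) and the degree reduction of [22]. There are constants $\rho>0$ and $D$, and a polynomial-time map from 3CNF formulas with $n_0$ clauses to 3CNF formulas with $n_0\le n\le n_0\,\mathrm{polylog}(n_0)$ clauses, with these properties:

- Each variable of the output occurs in at most $D$ clauses.
- Satisfiable formulas map to satisfiable formulas.
- Unsatisfiable formulas map to formulas in which every assignment violates at least $\rho n$ clauses.

### Proof of Theorems 2.1(b) and 2.2

Order the clauses of the output formula. The universe $\Omega$ has one element for each clause. It also has two elements $(K,K',v,0)$ and $(K,K',v,1)$ for each pair of clauses $K<K'$ and each variable $v$ that they share. Thus $n\le|\Omega|\le3Dn$.

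There is one set for each clause $K$ and each assignment $\alpha$ to its variables that satisfies it. This set contains:

- the element of $K$;
- all elements of the form $(K,K',v,\alpha(v))$;
- all elements of the form $(K',K,v,1-\alpha(v))$.

There are $d\le8n$ sets, and each element lies in at most 8 of them. A satisfying assignment of the formula gives an exact cover by $n$ sets.

In the unsatisfiable case, we claim that if $m$ sets leave $u$ elements uncovered, then
$$2u+m-n\ge\rho n.\tag{7}$$
Suppose that $u_1$ clauses have no chosen set. Then at most $m-n+u_1$ clauses have two or more. Among the clauses with exactly one chosen set, let $u_2$ pairs disagree on some variable. Each such pair leaves one of its own elements uncovered, so $u\ge u_1+u_2$.

Discard the clauses that do not have exactly one chosen set, and one clause from each disagreeing pair. The remaining clauses are simultaneously satisfiable. Hence $\rho n\le2u_1+m-n+u_2$, which gives (7).

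Let $k=n$ and $\omega=1/\lceil\sqrt n\rceil$. To draw an example, choose a uniform element of $\Omega$ and an independent uniform sign $Y$. A feature equals $Y/3$ if its set contains the element, and 0 otherwise. The label is $y=Y\omega/3$. Then $\|x\|_2^2\le8/9$ and $y^2\ge1/(36n)$.

If the formula is satisfiable, putting weight $\omega$ on the exact cover gives a vector in $W$ with zero loss.

Otherwise, by (7), any $k$ sets miss at least $\rho n/2$ elements. Given that such an element is drawn, the learner's view is independent of $Y$, so its expected loss is at least $y^2$. Its expected loss in every round is therefore at least
$$\frac{\rho n}{2|\Omega|}\,y^2\ \ge\ \frac{3\kappa_0}{n},\qquad\text{where }\kappa_0=\frac{\rho}{648D}.\tag{8}$$
So an efficient learner with regret at most $2\kappa_0T/n$ at horizon $T$ decides the formula in randomized time $\mathrm{poly}(n,T)$.

For Theorem 2.1(b), a polynomial $T$ suffices, and we can pad with zero features as before.

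For Theorem 2.2, choose a rational $\beta$ with $(a+1)/b<\beta<1$, and let $T=2^{\lceil n^\beta\rceil}$. The regret divided by $T$ is
$$O(n^{a-\beta b})+\mathrm{poly}(n)\,2^{-\gamma n^\beta}=o(1/n).$$
We thus decide 3SAT in time $2^{O(n^\beta)}\le2^{O(n_0^{(1+\beta)/2})}$, contradicting SH. ∎

## 5 Showing that the Bounds Are Attained

We prove Theorem 2.3. In this section, inner products and norms of matrices are Frobenius. Let $\phi(w)=(w,1)(w,1)^\top$, $z_t=(x_t,-y_t)$ and $M_t=z_tz_t^\top$. The loss of $w$ in round $t$ is $\langle M_t,\phi(w)\rangle$.

For $\varepsilon\le1$ put $E=\varepsilon\,\mathrm{diag}(I_d,0)+I_{d+1}/T$. An *$\varepsilon$-oracle* takes a positive semidefinite matrix $M$ and returns $w\in W$ with
$$\langle M,\phi(w)-E\rangle\le\langle M,\phi(u)\rangle\qquad\text{for all }u\in W.\tag{9}$$
Let $\mathcal B$ be the ball of symmetric matrices of norm at most 2. It contains $\phi(u)$ for every $u\in W$. The proof has three claims.

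**Claim A** For an integer $m\ge0$, there is an $\varepsilon$-oracle running in time $\mathrm{poly}(d,T)\sum_{j\le k}\binom mj$ in each of the following cases:

1. $m\ge1$ and $\varepsilon=2/(m+1)$;
2. $m=0$ and $\varepsilon=1/(2k)$;
3. $m=N^2<k$ for an integer $N\ge1$, and $\varepsilon=(1+2/N)/(4(k-m))$.

**Claim B** Given $Z\in\mathcal B$, polynomially many oracle calls produce $Z'\in\mathcal B$ and $w_1,\dots,w_n\in W$ such that $\|Z'-\phi(u)\|\le\|Z-\phi(u)\|$ for all $u\in W$, and
$$\frac1n\sum_j\phi(w_j)\preceq Z'+E+\frac2TI.$$

**Claim C** With polynomially many calls to an $\varepsilon$-oracle, a proper learner achieves regret $\varepsilon T+O((dT)^{2/3})$.

### Claim A: The offline problem

Write $f(w)=\langle M,\phi(w)\rangle$. Let $A$ be the upper left $d\times d$ block of $M$, and let $\tau=\mathrm{tr}A$. We need $w\in W$ with $f(w)\le\min_Wf+\varepsilon\tau+\mathrm{tr}(M)/T$.

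Let $H$ index the $m$ largest diagonal entries of $A$, or all of them if $m\ge d$. Then $A_{ii}\le\tau/(m+1)$ for $i\notin H$. We try every $J\subseteq H$ with $|J|\le k$ and return the best result. It suffices to analyze the choice in which $J$ is the intersection of $H$ with the support of an optimal vector.

*Relaxation.* Put $r=k-|J|$. Let $W_J$ consist of the vectors in the unit ball that vanish on $H\setminus J$ and have at most $r$ nonzero entries outside $H$. A linear function is minimized over $W_J$ by keeping $J$ and the $r$ coefficients of largest magnitude outside $H$, and normalizing.

The Frank–Wolfe method has error $O(\mathrm{tr}(M)/n)$ after $n$ steps on the convex hull of $W_J$, since $f$ is convex and $2\,\mathrm{tr}(M)$-smooth and the diameter is at most 2 ([23]). So $O(T)$ steps give a convex combination $\bar w=\mathbb E u$ of vectors $u\in W_J$ with
$$f(\bar w)\le\min_Wf+\mathrm{tr}(M)/T.$$

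Let $S=\mathrm{supp}(\bar w)\setminus H$. If $|S|\le r$, then $\bar w\in W$ and we are done. Otherwise $r\ge1$. For $i\in S$ let $p_i=\Pr(u_i\ne0)$. Then $\sum_Sp_i\le r$, and Cauchy–Schwarz gives
$$\sum_{J}\bar w_i^2+\sum_{S}\bar w_i^2/p_i\le\mathbb E\|u\|_2^2\le1.$$

Choose $\theta>0$ so that the numbers $q_i=\min(1,|\bar w_i|/\theta)$, for $i\in S$, sum to $r$. The number $q_i$ minimizes $\bar w_i^2/q+\theta^2q$ over $q\in(0,1]$. Summing over $i$ shows that $\sum_S\bar w_i^2/q_i\le\sum_S\bar w_i^2/p_i$. With $a_i=\bar w_i/q_i$, we obtain
$$\sum_Sq_i=r,\qquad\sum_J\bar w_i^2+\sum_Sa_i^2q_i\le1.\tag{10}$$
We have $|a_i|\ge\theta$, with equality when $q_i<1$. In particular $\theta^2\le1/r$.

*Rounding.* Keep the $a_i$ fixed, and let $w(q)$ equal $\bar w_i$ on $J$, $a_iq_i$ on $S$, and 0 elsewhere. Initially $w(q)=\bar w$. We repeatedly move mass between two fractional coordinates of $q$. Both have $|a_i|=\theta$, so (10) is preserved. Since $r$ is an integer, there is never exactly one fractional coordinate. When none is left, (10) shows that $w(q)\in W$.

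Let $v_i=a_iA^{1/2}e_i$ and $V(q)=\sum_Sq_i(1-q_i)\|v_i\|_2^2$. Fractional coordinates have $\|v_i\|_2^2=\theta^2A_{ii}$, so at all times
$$V(q)\le\min\Big\{\frac{\tau}{m+1},\ \frac{\tau}{4r}\Big\}.\tag{11}$$
Consider the potential $\Phi_c(q)=f(w(q))+cV(q)$. Along the direction $e_i-e_j$ it is a quadratic with leading coefficient
$$\|v_i-v_j\|_2^2-c\big(\|v_i\|_2^2+\|v_j\|_2^2\big).$$
If $n\ge2$ coordinates are fractional, then summing over them gives
$$\sum_{i<j}\|v_i-v_j\|_2^2\le n\sum_i\|v_i\|_2^2=\frac n{n-1}\sum_{i<j}\big(\|v_i\|_2^2+\|v_j\|_2^2\big).$$
So whenever $c\ge n/(n-1)$, the potential is concave along some pair of fractional coordinates. Moving to the better endpoint of the feasible segment makes another coordinate integral and does not increase $\Phi_c$.

Using $c=2$ throughout, we end with $f(w)\le f(\bar w)+2V(q^0)$, where $q^0$ is the initial point. By (11), this proves cases 1 and 2.

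In case 3, use $c=1+1/N$ until reaching a point $q^1$ with at most $N$ fractional coordinates, and then use $c=2$. We have
$$V(q^1)\le\frac{N\theta^2\tau}{4(m+1)}\le\frac{\tau}{4Nr}.$$
Since $r\ge k-m$, the final vector satisfies
$$f(w)\le\Phi_2(q^1)\le\Phi_{1+1/N}(q^0)+V(q^1)\le f(\bar w)+\frac{(1+2/N)\,\tau}{4(k-m)}.$$

### Claim B: Dominating a matrix by sparse predictors

We use a Blackwell approachability argument. Let $\delta=1/T$ and $G=4+2\sqrt{d+1}$. Write $X_+$ for the positive semidefinite part of a symmetric matrix $X$.

Start with $X_0=0$. At step $n$, call the oracle on $P=(X_{n-1})_+$ to get $w_n$. Put $D_n=\phi(w_n)-E-Z$, so that $\|D_n\|\le G$. There are two cases.

Suppose first that $\langle P,D_n\rangle>\delta\|P\|$. By (9), $\langle P,\phi(u)-Z\rangle>\delta\|P\|$ for every $u\in W$. Replace $Z$ by the projection of $Z+\delta P/\|P\|$ onto $\mathcal B$, and restart from $X_0=0$. Each restart decreases every $\|Z-\phi(u)\|^2$ by at least $\delta^2$, so there are at most $16/\delta^2$ restarts.

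Otherwise, set $X_n=X_{n-1}+D_n$. The norm $\|X_+\|$ is the distance from $X$ to the negative semidefinite cone, and $X_{n-1}-P$ lies in that cone. Hence
$$\|(X_n)_+\|^2\le\|P+D_n\|^2\le(\|P\|+\delta)^2+G^2.$$
By induction, $\|(X_n)_+\|\le\delta n+G\sqrt n$. After $n=\lceil G^2/\delta^2\rceil$ steps without a restart, we have $X_n/n\preceq2\delta I$. Output the current $Z$ and $w_1,\dots,w_n$.

### Claim C: The online learner

If $T\le(d+1)^2$, always predicting 0 suffices. Otherwise let $\alpha=((d+1)^2/T)^{1/3}$, $\nu=2(d+1)/\sqrt\alpha$ and $\lambda=2/(\nu\sqrt T)$. Start with $Z=0$. In round $t$, do the following.

- Apply Claim B to $Z$, obtaining $Z_t$ and a list of vectors.
- With probability $1-\alpha$, predict with a uniform member of the list, and set $\hat M_t=0$.
- With probability $\alpha$, predict with $w_t=0$. Choose $(i,j)\in[d+1]^2$ uniformly, and learn $z_{t,i}$ and $z_{t,j}$ from the label and at most two features. Set
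$$\hat M_t=\frac{(d+1)^2}{2\alpha}\,z_{t,i}z_{t,j}\,(e_ie_j^\top+e_je_i^\top).$$
- Let $Z$ be the projection of $Z_t-\lambda\hat M_t$ onto $\mathcal B$.

Given the past and the current example, $\mathbb E\hat M_t=M_t$ and $\mathbb E\|\hat M_t\|^2\le\nu^2$. The matrix $M_t$ is positive semidefinite with trace at most 2. So by Claim B, the conditional expected loss in round $t$ is at most
$$\alpha+\langle M_t,Z_t\rangle+\varepsilon+6/T.$$

Claim B never increases the distance to any $\phi(u)$. The usual telescoping argument for gradient descent therefore gives, for all $u\in W$ simultaneously,
$$\sum_t\langle\hat M_t,Z_t-\phi(u)\rangle\le\frac2\lambda+\frac\lambda2\sum_t\|\hat M_t\|^2.$$
The right side has expectation at most $2\nu\sqrt T$. Also $\mathbb E\langle\hat M_t,Z_t\rangle=\mathbb E\langle M_t,Z_t\rangle$. Finally, martingale differences are orthogonal, so
$$\mathbb E\max_{u\in W}\Big\langle\sum_t(\hat M_t-M_t),\phi(u)\Big\rangle\le2\,\mathbb E\Big\|\sum_t(\hat M_t-M_t)\Big\|\le2\nu\sqrt T.$$
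The regret is thus at most $\varepsilon T+6+\alpha T+4\nu\sqrt T=\varepsilon T+O((dT)^{2/3})$.

### Summary

For the first term of the minimum in Theorem 2.3, use case 3 of Claim A with $N=\lfloor\sqrt{\log_2k}\rfloor$. It enumerates at most $2^m\le k$ sets.

For the second term, suppose first that $k\le\ln T$. Use case 1 with $m=\lfloor kT^{1/k}/e\rfloor\ge k$. It enumerates at most $(em/k)^k\le T$ sets and has $\varepsilon\le2e/(kT^{1/k})$. If $k>\ln T$, then $T^{1/k}<e$, and case 2 gives the same bound.

The learner uses whichever oracle has the smaller $\varepsilon$. The last sentence of the theorem follows from $kT^{1/k}\ge e\ln T$. ∎

The horizon need not be known. The proof of Claim C bounds the regret of the first $T'\le T$ rounds by $\varepsilon T'+O((dT)^{2/3})$. Restarting at powers of two therefore gives time $\mathrm{poly}(d,t)$ in round $t$, as required in [2]. This preserves the first term of the minimum and changes the other terms by constant factors.

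## 6 Costly features

In the model of [4] with free labels, the learner may read any features, and pays a known price $c_i\in[0,1]$ each time it reads feature $i$. It competes with vectors $w$ of norm at most 1, which pay $c(w)=\sum_{i:w_i\ne0}c_i$ per round in addition to their squared loss.

**Theorem 6.1** *With costly features, an efficient (possibly improper) learner has regret $T/\log_2T+\mathrm{poly}(d)T^{2/3}$. Assuming SH, for no $b>1$ does an efficient learner have regret $O(T/(\log T)^b)$ plus a lower-order term.*

**Lower bound.** Use the examples of Section 4, and give every feature the price $\psi=y^2/(2|\Omega|)$. Losses remain bounded, since $\psi d<1$. On a satisfiable formula, the exact cover loses $\psi n$ per round.

On an unsatisfiable formula, suppose that the learner reads $m$ features whose sets miss $u$ elements. Its expected loss is at least
$$\psi m+\frac{u}{|\Omega|}y^2=\psi(m+2u)\ge\psi n+\psi\rho n,$$
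by (7). By (8), the gap $\psi\rho n$ is at least $3\kappa_0/n$. The proof of Theorem 2.2 now applies with $a=0$.

**Upper bound.** Append a diagonal entry $c(w)$ to $\phi(w)$, an entry 1 to $M_t$ and $\hat M_t$, and an entry $1/T$ to $E$. The oracle must now approximately minimize $f(w)+\chi c(w)$, where $\chi\ge0$ is the last diagonal entry of its input.

Take $m=\lfloor\log_2T\rfloor$ and define $H$ as in Claim A. For each of the at most $T$ sets $J\subseteq H$, minimize
$$f(w)+\chi\Big(\sum_{i\in J}c_i+\sum_{i\notin H}c_ip_i\Big)$$
to accuracy $\mathrm{tr}(M)/T$, subject to
$$w_{H\setminus J}=0,\qquad|w_i|\le p_i\le1\ \ (i\notin H),\qquad\sum_{i\in J}w_i^2+\sum_{i\notin H}w_i^2/p_i\le1.$$
Here $0/0=0$. This is a convex program. Every comparator is feasible for some $J$, with $p$ the indicator of its support and with the same objective value.

Independently for each $i\notin H$, replace $w_i$ by $w_i/p_i$ with probability $p_i$, and by 0 otherwise. The expectation of $f+\chi c$ exceeds the program's value by at most
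$$\sum_{i\notin H}A_{ii}w_i^2/p_i\le\frac{\tau}{m+1}.$$
The method of conditional expectations finds an outcome that is at least as good. Taking the best $J$ gives (9) with $\varepsilon=1/(m+1)$, for all comparators $u$, with output in $[-1,1]^d$.

The proofs of Claims B and C go through with three changes. The radius of $\mathcal B$ and the constant $G$ become $O(d)$. Predictions are clipped to $[-1,1]$, which cannot increase the loss. An exploration round loses at most 3. These changes affect only the polynomial factor in front of $T^{2/3}$ and the polynomial running time. ∎
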